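\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\noindent{\large\textbf{On the limits of the Skitovich--Darmois theorem}}

\noindent{\large\textbf{for groups containing no two-dimensional torus}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $\xi_1,\xi_2$ be independent random variables in a locally compact Abelian group $X$ whose distributions $\mu_j$ have non-vanishing characteristic functions. Suppose that $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ are independent, where $\delta$ is a topological automorphism of $X$. Feldman and Myronyuk stated that if $X$ is second countable and contains no two-dimensional torus, then each $\mu_j$ is the convolution of a Gaussian distribution and a signed measure on a subgroup of order at most 2. We give an infinite-dimensional counterexample. For connected second countable groups containing a circle but no two-dimensional torus, we find a necessary and sufficient condition for the statement to hold for all $\delta$. We also construct a non-metrizable connected compact Abelian group which contains no circle, and on which both the Skitovich--Darmois theorem for non-vanishing characteristic functions and Cram\'er's decomposition theorem fail.

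\bigskip

\noindent{\textbf{1. Introduction}}

\bigskip

\noindent The Gaussian law on the real line is singled out by the independence of two linear forms.

\textbf{The Skitovich--Darmois theorem} (\cite[Ch. 3]{KLR}). \textit{If two linear forms in independent real random variables $\xi_1,\dots,\xi_n$ are independent and all their coefficients are nonzero, then every $\xi_j$ is Gaussian.}

On a locally compact Abelian group the coefficients are taken to be topological automorphisms; see the monographs \cite{Fe08}, \cite{Fe23}. The circle group $\mathbb{T}$ is an obstacle to this theorem, and also to Cram\'er's theorem on the factors of a Gaussian law. Feldman proved the following two results.

\textbf{Theorem A} (\cite{Fe03}). \textit{Suppose that a second countable locally compact Abelian group $X$ has no subgroup topologically isomorphic to $\mathbb{T}$. Consider $n\ge2$ independent $X$-valued random variables with non-vanishing characteristic functions. If two linear forms in them, with topological automorphisms as coefficients, are independent, then all the variables are Gaussian.}

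\textbf{Theorem B} (\cite{Fe77}). \textit{On a connected second countable locally compact Abelian group, all factors of all Gaussian distributions are Gaussian if and only if the group has no subgroup topologically isomorphic to $\mathbb{T}$.}

Let $\delta$ be a topological automorphism of $X$. We call a pair $(\mu_1,\mu_2)$ of distributions on $X$ a \textit{$\delta$-pair} if their characteristic functions do not vanish and, for independent $\xi_j$ with distributions $\mu_j$, the forms
$$L_1=\xi_1+\xi_2,\qquad L_2=\xi_1+\delta\xi_2$$
are independent. Such pairs were studied for $\mathbb{T}^2$ in \cite{MF08}, and for the product of $\mathbb{T}$ with $\mathbb{R}$ or with a solenoid in \cite{FM11}. Feldman and Myronyuk \cite{FM18} then considered all second countable groups that contain $\mathbb{T}$ but not $\mathbb{T}^2$. As explained there, the problem reduces to connected groups, and these have the form
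\begin{equation}\label{X}
X=\mathbb{R}^a\times K\times\mathbb{T},
\end{equation}
where $a\ge0$ and $K$ is a second countable connected compact Abelian group with no subgroup topologically isomorphic to $\mathbb{T}$. Every automorphism $\delta$ of such a group acts on $\mathbb{T}$ as $\pm I$. The main theorem of \cite{FM18} is the following assertion.

\textbf{Statement C} (\cite[Theorem 3]{FM18}). \textit{Let $(\mu_1,\mu_2)$ be a $\delta$-pair on a group of the form $(\ref{X})$. For $\delta|_{\mathbb{T}}=I$ both $\mu_j$ are Gaussian. For $\delta|_{\mathbb{T}}=-I$ each $\mu_j$ is the convolution of a Gaussian distribution and a signed measure on $\mathbb{Z}(2)=\{\pm1\}\subset\mathbb{T}$.}

We ask how large a group may be before these conclusions fail.

\textbf{Problem 1.} \textit{For which groups $(\ref{X})$ is Statement C true for all $\delta$? Can second countability be omitted from Theorems A and B?}

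The finite-dimensional case of Statement C, proved in \cite{FM18}, is correct. We show that the general case is false. On the product of a circle and countably many copies of a solenoid there is one automorphism $\delta$ for which every decomposition of a Gaussian distribution on $\mathbb{T}$ gives rise to a $\delta$-pair (Theorem 1). We then determine exactly the groups (\ref{X}) for which Statement C is true (Theorem 2). The answer involves bounded holomorphic functions on the slit plane, and it becomes combinatorial when $K$ is a product of solenoids (Theorem 3). The case $\delta|_{\mathbb{T}}=-I$ turns out to be true for every group (\ref{X}), but it needs a new proof.

The second question has a negative answer. Theorems A and B both fail on a connected compact group of weight $2^{\aleph_0}$ containing no circle, the first of them already for the forms $\xi_1+\xi_2$ and $\xi_1-\xi_2$ (Theorem 4). Allowing signed measures on finite subgroups does not repair them. We are not aware of an earlier example of either kind.

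In both examples we multiply two Gaussian characteristic functions by mutually reciprocal periodic functions. This device is known for finite-dimensional tori (see \cite{MF08}, \cite{Fe08} and \cite[\S3]{Fe24}). Our task is to find Gaussian distributions for which the products remain positive definite.

We fix the notation. The character group of $X$ is $Y=X^*$, the value of $y\in Y$ at $x\in X$ is $(x,y)$, and $A(Y,G)$ is the annihilator of a subgroup $G\subset X$. The automorphism of $Y$ adjoint to $\delta\in{\rm Aut}(X)$ is always denoted by $\varepsilon$. We write $\hat\mu$ for the characteristic function of $\mu$ and $E_x$ for the unit mass at $x$. A distribution $\gamma$ is Gaussian, $\gamma\in\Gamma(X)$, if
$$\hat\gamma(y)=(x,y)\exp\{-B(y,y)\},$$
where $x\in X$ and $B$ is a continuous real symmetric biadditive form on $Y$ with $B(y,y)\ge0$. The matrices $(B(y_i,y_k))$ of such a form are nonnegative on integer vectors, and are therefore positive semidefinite. Finally,
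$$\Omega=\mathbb{C}\setminus(-\infty,0],$$
and $H^\infty(\Omega)$ is the additive group of bounded holomorphic functions on $\Omega$. On $\Omega$ we use the principal branches of the logarithm and the square root.

\bigskip

\noindent\textbf{2. A counterexample on a second countable group}

\bigskip

In Sections 2 and 3 the group $X$ has the form (\ref{X}). Then $Y=Y_0\times\mathbb{Z}$, where $Y_0=\mathbb{R}^a\times D$ and $D=K^*$. The group $D$ is countable and torsion free, and it has no nonzero homomorphism into $\mathbb{Z}$. Let $n(y)$ be the $\mathbb{Z}$-coordinate of $y$, and put $y_1=(0,0,1)$. Since $Y_0$ has no nonzero homomorphism into $\mathbb{Z}$, we have $\varepsilon Y_0=Y_0$ and $n(\varepsilon y)=\pm n(y)$. The sign is that of $\delta|_{\mathbb{T}}=\pm I$.

\textbf{Lemma 1} (\cite[Lemma 10.1]{Fe08}). \textit{The forms $L_1$ and $L_2$ are independent if and only if the functions $f_j=\hat\mu_j$ satisfy}
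\begin{equation}\label{SD}
f_1(u+v)f_2(u+\varepsilon v)=f_1(u)f_2(u)f_1(v)f_2(\varepsilon v),\quad u,v\in Y.
\end{equation}

Any two characters satisfy (\ref{SD}), and the product of two solutions is a solution.

\textbf{Lemma 2.} \textit{Let $\delta\in{\rm Aut}(X)$. Suppose that there is a homomorphism $y\mapsto F_y$ of $Y$ into $H^\infty(\Omega)$ which vanishes on $\mathbb{R}^a$ and satisfies
\begin{equation}\label{F}
F_{\varepsilon y}(z)=zF_y(z),\qquad F_y(1)=n(y),\qquad y\in Y,\ z\in\Omega.
\end{equation}
Then $\delta|_{\mathbb{T}}=I$, and the following assertions hold.}

$(a)$ \textit{For any distributions $\lambda_1,\lambda_2$ on $\mathbb{T}$ with $\lambda_1*\lambda_2\in\Gamma(\mathbb{T})$ there are $\gamma_j\in\Gamma(X)$ such that $(\gamma_1*\lambda_1,\gamma_2*\lambda_2)$ is a $\delta$-pair.}

$(b)$ \textit{There is a $\delta$-pair neither member of which is the convolution of a Gaussian distribution and a signed measure supported in a closed subgroup not containing $\mathbb{T}$.}

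\textbf{Proof.} Setting $z=1$ in (\ref{F}) gives $n(\varepsilon y)=n(y)$. The function $G_y(\zeta)=F_y(\zeta^2)$ is bounded and holomorphic for ${\rm Re}\,\zeta>0$. It therefore has boundary values $G_y(it)$ almost everywhere and is their Poisson integral (\cite[Ch. I]{Ga}). In particular,
\begin{equation}\label{Po}
n(y)=G_y(1)=\int_{\mathbb{R}}G_y(it)\,d\rho(t),\qquad d\rho(t)=\frac{dt}{\pi(1+t^2)}.
\end{equation}
By (\ref{F}), $t^2G_y(it)=-G_{\varepsilon y}(it)$, so this function is bounded too. Put
$$B_1(u,v)={\rm Re}\int t^2G_u(it)\overline{G_v(it)}\,d\rho(t),\qquad
B_2(u,v)={\rm Re}\int G_u(it)\overline{G_v(it)}\,d\rho(t).$$
These forms are symmetric, biadditive and nonnegative. They are continuous because $F$ vanishes on the open subgroup $\mathbb{R}^a$. Moreover,
\begin{equation}\label{BB}
B_1(u,v)+B_2(u,\varepsilon v)=0,\qquad B_2(y,y)\ge n(y)^2,
\end{equation}
where the inequality follows from (\ref{Po}) and the Cauchy--Schwarz inequality.

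$(a)$ Write $\hat\lambda_1(k)\hat\lambda_2(k)=\theta^ke^{-\sigma k^2}$ with $\theta\in\mathbb{T}$, $\sigma\ge0$. By (\ref{BB}) there are Gaussian distributions with
$$\hat\gamma_1(y)=\exp\{-\sigma B_1(y,y)\},\qquad \hat\gamma_2(y)=\exp\{-\sigma(B_2(y,y)-n(y)^2)\}.$$
For $\mu_j=\gamma_j*\lambda_j$ and $g(y)=\hat\lambda_1(n(y))$ we get
$$\hat\mu_1(y)=e^{-\sigma B_1(y,y)}g(y),\qquad \hat\mu_2(y)=\theta^{n(y)}e^{-\sigma B_2(y,y)}/g(y).$$
The two Gaussian factors satisfy (\ref{SD}) by (\ref{BB}). The pair $(g,1/g)$ satisfies (\ref{SD}) because $n(\varepsilon v)=n(v)$. Hence $(\mu_1,\mu_2)$ is a $\delta$-pair.

$(b)$ Take $\hat\lambda_j(k)=\exp\{-3k^2+(-1)^j|k|\}$. These are the Fourier coefficients of positive densities, since $\sum_{k\ne0}e^{-2k^2}<1$. Let $\mu_j$ be given by $(a)$. Suppose that $\mu_j=\gamma*\pi$, where $\gamma\in\Gamma(X)$ and $\pi$ is supported in a closed subgroup $G\not\supset\mathbb{T}$. Choose $y\in A(Y,G)$ with $n(y)\ne0$. Then $\hat\pi(ky)=1$ for all $k\in\mathbb{Z}$, so $\log|\hat\mu_j(ky)|$ is proportional to $k^2$. But it has the form $-Ck^2\pm|k||n(y)|$, a contradiction. $\Box$

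\textbf{Theorem 1.} \textit{Let $\Sigma$ be the character group of the discrete group $\mathbb{Q}$, and let $X=\Sigma^{\aleph_0}\times\mathbb{T}$. There is $\delta\in{\rm Aut}(X)$ with $\delta|_{\mathbb{T}}=I$ for which assertions $(a)$ and $(b)$ of Lemma $2$ hold. In particular, Statement C is false for $X$.}

\textbf{Proof.} Consider the discrete group of Laurent polynomials
$$Y=\{y\in\mathbb{Q}[z,z^{-1}]:\ y(1)\in\mathbb{Z}\}.$$
It is the direct sum of the integer constants and of $D=(z-1)\mathbb{Q}[z,z^{-1}]$, a rational vector space of dimension $\aleph_0$. Thus $Y\cong X^*$ and $n(y)=y(1)$. Let $\varepsilon$ be multiplication by $z$, and put
$$F_y(z)=y(z)\exp\{-\log^2z\}.$$
Since $|\exp\{-\log^2z\}|\le\exp\{\pi^2-\log^2|z|\}$, we have $F_y\in H^\infty(\Omega)$. Conditions (\ref{F}) hold, and Lemma 2 applies. $\Box$

\textbf{Remark 1.} For finite-dimensional $K$, the proof in \cite{FM18} passes to the character group $\mathbb{R}^b\times\mathbb{Z}$, arranges that $I-\varepsilon$ is injective on $\mathbb{R}^b$, and then uses that it is surjective there. Cases $2a$ and $2b$ of that proof repeat the argument in infinite dimension, where this implication is not valid. In our example $I-\varepsilon$ is multiplication by $1-z$. It is injective on all of $Y$, but $(I-\varepsilon)D\ne D$.

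The example is modelled on Stieltjes' log-normal solution of an indeterminate moment problem. For such a problem, evaluation of polynomials at a point is bounded in the $L^2$-norm (see \cite[Ch. 2]{Ak}). This is the role of the inequality in (\ref{BB}).

\bigskip

\noindent\textbf{3. The groups $\mathbb{R}^a\times K\times\mathbb{T}$ for which Statement C is true}

\bigskip

We now show that the hypothesis of Lemma 2 is the only cause of failure. For a $\delta$-pair $(\mu_1,\mu_2)$ put
$$f_j=\hat\mu_j,\qquad f=f_1f_2,\qquad c_j(u,v)=\frac{f_j(u+v)}{f_j(u)f_j(v)},\qquad c=c_1c_2.$$
The functions $c_j$ are symmetric and do not change when the $\mu_j$ are shifted. Equation (\ref{SD}) reads
\begin{equation}\label{cc}
c_1(u,v)c_2(u,\varepsilon v)=1.
\end{equation}
The first lemma uses the usual finite difference method (cf. \cite[\S10]{Fe08}).

\textbf{Lemma 3.} \textit{The function $c$ is real and multiplicative in each variable, and
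\begin{equation}\label{c2}
c(u,v)=c_2(u,v-\varepsilon v),\quad u,v\in Y.
\end{equation}
The form $B=-\frac12\log|c|$ satisfies $|f(y)|=e^{-B(y,y)}$ and}
\begin{equation}\label{sym}
B(\varepsilon u,v)=B(u,\varepsilon v),\qquad B(\varepsilon u,u)\le0\le B(u,u).
\end{equation}

\textbf{Proof.} Let $k\in Y$ and $h=k-\varepsilon k$. Replace $(u,v)$ in (\ref{SD}) by $(u+k,v-k)$ and divide by (\ref{SD}). We find that $f_2(u+\varepsilon v+h)/f_2(u+\varepsilon v)$ is the product of a function of $u$ and a function of $v$. Since $\varepsilon$ is onto, $c_2(\cdot,h)$ is multiplicative. Written in terms of $f_2$, this is the same identity as
$$c_2(u,w+h)=c_2(u,w)c_2(u,h),\quad u,w\in Y.$$
Taking $w=\varepsilon v$, $h=v-\varepsilon v$ and using (\ref{cc}), we get (\ref{c2}). So $c$ is multiplicative in the first variable, and by symmetry in the second. It is real because $c(u,v)=c(-u,-v)=\overline{c(u,v)}$. From $c(y,-y)=|f(y)|^{-2}$ we obtain $|f(y)|=e^{-B(y,y)}$ and $B(y,y)\ge0$.

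Put $Q(y)=f_1(y)f_2(\varepsilon y)$. By (\ref{cc}) and the symmetry of $c_j$,
$$\frac{Q(u+v)}{Q(u)Q(v)}=c_1(v,u)c_2(\varepsilon u,\varepsilon v)=\frac1{c_2(v,\varepsilon u)c_1(\varepsilon u,v)}=\frac1{c(\varepsilon u,v)}.$$
The left-hand side is symmetric in $u,v$, and for $v=-u$ it equals $|Q(u)|^{-2}\ge1$. This proves (\ref{sym}). $\Box$

The next lemma is a Hilbert space version of the density property used in \cite[Theorems 1 and 2]{FM18}. The extension by continuity in Lemma 5 is also taken from those proofs.

\textbf{Lemma 4.} \textit{Let $\iota$ be a continuous homomorphism of $Y_0$ into a real Hilbert space $W$. If the linear span of $\iota(Y_0)$ is dense in $W$, then so is $\iota(Y_0)$.}

\textbf{Proof.} Let $C$ be the closure of $\iota(Y_0)$, and let $V=\{w:\mathbb{R}w\subset C\}$. Then $V$ is a closed subspace containing $\iota(\mathbb{R}^a)$. The projection $D'$ of $\iota(D)$ onto $V^\perp$ lies in the closed group $C\cap V^\perp$, which contains no line. Hence $D'$ meets each finite-dimensional subspace in a discrete group. So $D'$ is a countable torsion free group whose subgroups of finite rank are free. By Pontryagin's criterion \cite[Theorem 19.1]{Fu}, such a group is free. As $D$ has no nonzero homomorphism into $\mathbb{Z}$, we get $D'=\{0\}$. Thus $\iota(Y_0)\subset V$, and $V=W$. $\Box$

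\textbf{Lemma 5.} \textit{After suitable shifts of $\mu_1,\mu_2$, there are a real Hilbert space $W$ and a continuous homomorphism $Y_0\to W$ with dense image having the following properties. The functions $f_j$ and the form $B$ factor through the induced map $Y\to M=W\times\mathbb{Z}$ and extend continuously to $M$. The extended $f_j$ are positive definite and do not vanish. For $u,v\in M$ and $w\in W$,}

$(a)$ \textit{$f_j(w)=e^{-B_j(w,w)}$, where $B_1,B_2$ are nonnegative forms whose sum $B|_{W\times W}$ is the scalar product of $W$;}

$(b)$ \textit{$c(u,v)=e^{-2B(u,v)}$;}

$(c)$ \textit{$c_j(u,w)>0$ and $c_j(u,-w)=1/c_j(u,w)$.}

\textbf{Proof.} Restrict (\ref{SD}) to $Y_0$ and apply Lemma 1 and Theorem A to the group $\mathbb{R}^a\times K$. After shifts, $f_j(y)=e^{-B_j(y,y)}$ on $Y_0$, where $B_j$ are nonnegative forms with $B_1+B_2=B$. Choose a Hilbert space $W$ and a homomorphism $\iota:Y_0\to W$ with $\langle\iota u,\iota v\rangle=B(u,v)$ whose image spans a dense subspace. By Lemma 4 the image is dense. If $u-v\in Y_0$, positive definiteness gives
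$$|f_j(u)-f_j(v)|^2\le2(1-{\rm Re}\,f_j(u-v))\le2\|\iota(u-v)\|^2.$$
So $f_j$ defines a continuous positive definite function on $M$. By the Cauchy--Schwarz inequality, $B_j$ extends to $W$ and $B$ extends to $M$. The identity $|f(u)|=e^{-B(u,u)}$ persists, so the $f_j$ do not vanish. This proves $(a)$.

By continuity, $c$ is real and multiplicative in each variable on $M$. We have $c(u,w)=c(u,w/2)^2>0$ for $w\in W$, and $c(y_1,y_1)=|f(y_1)|^2>0$. Hence $c>0$, which is $(b)$.

For $(c)$ we adapt the classical proof of Cram\'er's theorem. Fix $u,w$ and put $a_j=B_j(w,w)$. The function $(t,k)\mapsto f_j(tw+ku)$ is the characteristic function of a random element $(\eta_j,\theta_j)$ of $\mathbb{R}\times\mathbb{T}$, where $\eta_j$ is centered Gaussian with variance $2a_j$. Therefore $\phi_j(t)=f_j(u+tw)=\mathbf{E}[\theta_je^{it\eta_j}]$ extends to an entire function with
\begin{equation}\label{ridge}
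|\phi_j(x+is)|\le e^{a_js^2},\quad x,s\in\mathbb{R}.
\end{equation}
By $(b)$, $\phi_1(t)\phi_2(t)=f(u)\exp\{-2tB(u,w)-(a_1+a_2)t^2\}$, so the $\phi_j$ have no zeros. Hadamard's theorem gives
$$\phi_j(t)=f_j(u)\exp\{-p_jt^2-q_jt\},\qquad p_1+p_2=a_1+a_2.$$
From (\ref{ridge}) with $x=0$ we get ${\rm Re}\,p_j\le a_j$, and hence ${\rm Re}\,p_j=a_j$. Now (\ref{ridge}) says that, for every $x$, the function $s(2x\,{\rm Im}\,p_j+{\rm Im}\,q_j)$ is bounded above in $s$. So $p_j=a_j$ and $q_j$ is real. Thus $c_j(u,\pm w)=e^{\mp q_j}$. $\Box$

In Lemmas 6 and 7 we make these shifts, and we denote an element of $Y$ and its image in $M$ by the same letter.

\textbf{Lemma 6.} \textit{If $\delta|_{\mathbb{T}}=-I$, then each member of a $\delta$-pair is the convolution of a Gaussian distribution and a signed measure on $\mathbb{Z}(2)\subset\mathbb{T}$.}

\textbf{Proof.} Put $h=y_1-\varepsilon y_1$. Since $n(h)=2$, we can write $h=2y_*$ in $M$. Each element of $M$ has a unique representation $w+ky_*$ with $w\in W$, $k\in\mathbb{Z}$. By (\ref{c2}), continuity and Lemma 5$(b)$, we have $c_2(u,h)=e^{-2B(u,y_1)}$ and $c_1(u,h)=e^{-2B(u,h-y_1)}$ for $u\in M$. Thus $c_j(u,h)=e^{-4l_j(u)}$, where $l_j$ is a continuous real additive function. Put
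$$\varphi_j(w+ky_*)=B_j(w,w)+2kl_j(w)+k^2l_j(y_*),\qquad g_j=f_je^{\varphi_j}.$$
Since $\varphi_j(u+h)-\varphi_j(u)-\varphi_j(h)=4l_j(u)$, we have
$$g_j(u+h)=g_j(u)g_j(h),\qquad g_j(-u)=\overline{g_j(u)},\qquad g_j|_W=1.$$
By Lemma 5$(c)$, $g_j(y_*+w)=g_j(y_*)r(w)$ with $r(w)>0$ and $r(-w)=1/r(w)$. Consequently,
$$g_j(y_*)r(w)=g_j(h)g_j(w-y_*)=g_j(h)\overline{g_j(y_*)}/r(w).$$
It follows that $r\equiv1$ and $g_j(h)=g_j(y_*)/\overline{g_j(y_*)}$. Write $g_j(y_*)=\kappa_j\theta_j$ with $\kappa_j>0$, $\theta_j\in\mathbb{T}$. Then $g_j(w+ky_*)$ equals $\theta_j^k$ for even $k$ and $\kappa_j\theta_j^k$ for odd $k$. In other words,
$$f_j(y)=\theta_j^{n(y)}e^{-\varphi_j(y)}\hat\pi_j(y),\qquad \pi_j=\frac{1+\kappa_j}2E_{1}+\frac{1-\kappa_j}2E_{-1},$$
where $\pm1\in\mathbb{T}\subset X$. Finally, $\varphi_j\ge0$ because $e^{-4\varphi_j(y)}=|f_j(2y)|\le1$. $\Box$

\textbf{Lemma 7.} \textit{If $\delta|_{\mathbb{T}}=I$ and some $\delta$-pair has a non-Gaussian member, then $\delta$ satisfies the hypothesis of Lemma $2$.}

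\textbf{Proof.} By the Riesz representation theorem there is $y_*\in y_1+W$ with $B(w,y_*)=0$ for all $w\in W$. Put $\tau=B(y_*,y_*)$. If $\tau=0$, then $|f_j(y_*)|=1$. Positive definiteness then gives $f_j(w+ky_*)=f_j(y_*)^ke^{-B_j(w,w)}$, and both $\mu_j$ are Gaussian. Hence $\tau>0$.

Let $\mathcal{H}$ be the complexification of the Hilbert space $W\oplus\mathbb{R}y_*$ with scalar product $B$. The elements of $Y$ span a dense subspace of $\mathcal{H}$, and $n(y)=\langle y,y_*/\tau\rangle$. On this subspace define a linear operator $T$ by $Ty=-\varepsilon y$. It is well defined: if $\sum t_iu_i=0$ in $\mathcal{H}$, where $u_i\in Y$, then by (\ref{sym}) the vector $\sum t_i\varepsilon u_i$ is orthogonal to $Y$. By (\ref{sym}) it is also symmetric and nonnegative. So it has a nonnegative self-adjoint extension, by Friedrichs' theorem \cite[Theorem X.23]{RS}.

Let $\mathcal{E}$ be the spectral measure of this extension. The finite complex measures $m_y=\langle\mathcal{E}(\cdot)y,y_*/\tau\rangle$ on $[0,\infty)$ depend additively on $y\in Y$, have total mass $n(y)$, and satisfy $dm_{\varepsilon y}(t)=-t\,dm_y(t)$. In particular, $(1+t)\,dm_y=dm_{y-\varepsilon y}$ is a finite measure of total mass zero. Put
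$$S_y(z)=\int_{[0,\infty)}\frac{1+t}{z+t}\,dm_y(t),\quad z\in\Omega.$$
These functions are holomorphic, $S_y(1)=n(y)$, and
$$S_{\varepsilon y}(z)-zS_y(z)=-\int(1+t)\,dm_y(t)=0.$$
On $\mathbb{R}^a$ the map $y\mapsto S_y$ is real linear. If $p$ is the characteristic polynomial of $\varepsilon|_{\mathbb{R}^a}$, then $p(z)S_y(z)=0$ for $y\in\mathbb{R}^a$. Hence $S$ vanishes on $\mathbb{R}^a$, and there are only countably many functions $S_y$.

It remains to make them bounded by one common factor, a standard step in the theory of functions of bounded type. Each $S_y$ is a finite linear combination of members of a countable family
$$R_k(z)=\int_{[0,\infty)}\frac{d\nu_k(t)}{z+t},$$
where $\nu_k$ are nonzero finite positive measures. We have $R_k(\Omega)\subset\Omega$, so ${\rm Re}\sqrt{R_k}>0$. Choose $b_k>0$ such that $\sum b_k|R_k|^{1/2}$ converges locally uniformly on $\Omega$. Then
$$G=\prod_k\bigl(1+b_k\sqrt{R_k}\bigr)^{-2}$$
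is holomorphic and has no zeros. Since $|1+b_k\sqrt{R_k}|\ge\max\{1,b_k|R_k|^{1/2}\}$, we get $|GR_k|\le b_k^{-2}$. The functions $F_y=GS_y/G(1)$ have the required properties. $\Box$

\textbf{Theorem 2.} \textit{Let $X=\mathbb{R}^a\times K\times\mathbb{T}$, where $K$ is a second countable connected compact Abelian group with no subgroup topologically isomorphic to $\mathbb{T}$, and let $D=K^*$. Statement C is true whenever $\delta|_{\mathbb{T}}=-I$. It fails for some $\delta\in{\rm Aut}(X)$ if and only if there are $\alpha\in{\rm Aut}(D)$ and a nonzero homomorphism $d\mapsto\Phi_d$ of $D$ into $H^\infty(\Omega)$ such that
\begin{equation}\label{Phi}
\Phi_{\alpha d}(z)=z\Phi_d(z),\quad d\in D,\ z\in\Omega.
\end{equation}
In that case assertions $(a)$ and $(b)$ of Lemma $2$ hold for some $\delta\in{\rm Aut}(X)$.}

\textbf{Proof.} The first assertion is Lemma 6. Suppose that Statement C fails for $\delta$. Then $\delta|_{\mathbb{T}}=I$, and Lemma 7 provides a homomorphism $F$. On $Y_0/\mathbb{R}^a\cong D$ the maps $\varepsilon$ and $F$ induce $\alpha$ and $\Phi$ satisfying (\ref{Phi}). We have $\Phi\ne0$, because $\varepsilon y_1-y_1\in Y_0$ and $F_{\varepsilon y_1-y_1}=(z-1)F_{y_1}\ne0$.

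Conversely, let $\alpha$ and $\Phi$ be given, and let $m\ge0$ be the least order of vanishing at $z=1$ of the functions $\Phi_d$. Division by $(z-1)^m$ preserves boundedness and (\ref{Phi}). So, after multiplying by a constant, we may assume that $\Phi_{d_0}(1)=1$ for some $d_0\in D$. For $(s,d,k)\in\mathbb{R}^a\times D\times\mathbb{Z}$ put
$$\varepsilon(s,d,k)=(s,\alpha d+kd_0,k),\qquad F_{(s,d,k)}=\Phi_{\alpha d-d+kd_0}=(z-1)\Phi_d+k\Phi_{d_0}.$$
Then $\varepsilon\in{\rm Aut}(Y)$, $F_{(s,d,k)}(1)=k$, and
$$F_{\varepsilon(s,d,k)}=(z-1)(z\Phi_d+k\Phi_{d_0})+k\Phi_{d_0}=zF_{(s,d,k)}.$$
Lemma 2 completes the proof. $\Box$

\textbf{Remark 2.} If $d,\alpha d,\alpha^2d,\dots$ lie in a subgroup of finite rank, then $p(\alpha)d=0$ for a nonzero integer polynomial $p$, and (\ref{Phi}) forces $\Phi_d=0$. Thus Theorem 2 contains the finite-dimensional result of \cite{FM18}.

By a solenoid we mean the character group of a non-cyclic subgroup of the discrete group $\mathbb{Q}$.

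\textbf{Theorem 3.} \textit{Let $K=\prod_{i\ge1}\Sigma_i$, where $\Sigma_i$ are solenoids, and let $D_i=\Sigma_i^*$. Statement C fails for some automorphism of $\mathbb{R}^a\times K\times\mathbb{T}$ if and only if there is an infinite sequence of distinct indices $i_0,i_1,\dots$ such that $D_{i_k}$ embeds in $D_{i_{k+1}}$ for every $k$.}

\textbf{Proof.} Here $D=\bigoplus D_i$. Suppose that there is no such sequence, and let $\alpha\in{\rm Aut}(D)$. Draw an arrow $i\to l$ if the component $D_i\to D_l$ of $\alpha$ is nonzero. Since the $D_i$ are torsion free of rank one, such a component is an embedding, and only finitely many arrows leave each index. By K\"onig's lemma, only finitely many indices can be reached from a given one. Remark 2 therefore applies to every $d\in D$, and Statement C is true by Theorem 2.

Now suppose that the sequence exists. We can realize the groups $D_{i_k}$ as subgroups $R_0\subset R_1\subset\dots$ of $\mathbb{Q}$. Consider the Laurent polynomials
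$$P_k(z)=(z-1)^kz^{-\lfloor k/2\rfloor},\quad k\ge0.$$
Each $P_k$ contains exactly one monomial absent from its predecessors, with coefficient $\pm1$, and every monomial eventually occurs. So the $P_k$ form a basis of the group $\mathbb{Z}[z,z^{-1}]$. Comparing orders of vanishing at $z=1$, we see that $z^{\pm1}P_k$ is an integer combination of the $P_l$ with $l\ge k$. Hence multiplication by $z$ is an automorphism of $D'=\bigoplus_kR_kP_k$.

Write $D=D'\times D''$. Let $\alpha$ be multiplication by $z$ on $D'$ and the identity on $D''$. Put $\Phi_d(z)=d(z)\exp\{-\log^2z\}$ on $D'$ and $\Phi=0$ on $D''$. Then (\ref{Phi}) holds, and Theorem 2 applies. $\Box$

\textbf{Remark 3.} Let $p_1,p_2,\dots$ be the primes. Statement C is true for $D_i=\mathbb{Z}[1/p_i]$ and false for $D_i=\mathbb{Z}[1/(p_1\cdots p_i)]$. In both cases $K$ is an infinite product of pairwise non-isomorphic solenoids.

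\bigskip

\noindent\textbf{4. A counterexample on a non-metrizable group containing no circle}

\bigskip

In this section $X$ is a compact Abelian group which need not be metrizable. Random variables and distributions refer to the Baire $\sigma$-algebra, which is generated by the characters. Then sums of random variables are random variables, and every distribution has a unique Radon extension. Lemma 1 remains valid, since the left-hand side of (\ref{SD}) is the joint characteristic function of $(L_1,L_2)$.

Lemma 4 depends on the countability of $D$. We shall construct a closed subgroup of a Hilbert space which has no nonzero homomorphism into $\mathbb{Z}$, but has a continuous character of order 2 satisfying a positivity condition. We split a Gaussian variable repeatedly into many small Gaussian summands. This is done so that the fractional parts of the summands never come close to determining the parity of the sum of their integer parts. Closed subgroups of Hilbert spaces with unusual duality properties are studied in \cite{Ba}. The related question of recovering a Gaussian field from its fractional parts is studied in \cite{GS}. We use no results from these works.

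For a positive function $p$ on a coset of $\mathbb{Z}$ in $\mathbb{R}$ put
$$\Theta p(t)=\log\frac{p(t)^2}{p(t-1)p(t+1)}.$$
Then $\Theta(pq)=\Theta p+\Theta q$ and $\Theta e^{-bt^2/2}=b$. The condition $\Theta p\ge0$ means that $p$ is log-concave.

\textbf{Lemma 8.} \textit{For every $b\ge1$ there is $N(b)$ with the following property. If $N\ge N(b)$ and $p_1,\dots,p_N$ are positive functions on cosets of $\mathbb{Z}$ with $1\le\Theta p_i\le b$, then $P=p_1*\cdots*p_N$ is finite and $0\le\Theta P\le1$ everywhere.}

\textbf{Proof.} We may assume that all the cosets are $\mathbb{Z}$. The $p_i$ decay faster than any exponential, so $P$ is finite. Convolution preserves log-concavity of positive summable sequences (\cite{KG}), so $\Theta P\ge0$.

Fix $t$. Replacing each $p_i(s)$ by $C_ie^{\theta s}p_i(s)$, with a common $\theta\in\mathbb{R}$, changes neither $\Theta p_i$ nor $\Theta P$. So we may assume that the $p_i$ are probability distributions and that $P(t-1)=P(t+1)$. By log-concavity, $P(t)=\max P$. Translating the $p_i$, and $t$ accordingly, we may also assume that each $p_i$ has its maximum at $0$.

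From $\Theta p_i\ge1$ we get $p_i(s)\le p_i(0)e^{-|s|(|s|-1)/2}$. Hence $p_i(0)\ge1/4$, and the variance of $p_i$ is bounded by an absolute constant. Chebyshev's inequality gives
$$P(t)\ge c_0N^{-1/2}$$
with an absolute constant $c_0>0$. From $\Theta p_i(0)\le b$ and $p_i(-1)\le p_i(0)$ we get $p_i(1)\ge e^{-b}p_i(0)$. Therefore, for $|x|\le\pi$,
$$|\hat p_i(x)|^2\le1-2p_i(0)p_i(1)(1-\cos x)\le e^{-2\beta x^2},$$
where $\beta>0$ depends only on $b$. By Fourier inversion,
$$2(P(t)-P(t+1))=\frac1{2\pi}\int_{-\pi}^{\pi}(2-2\cos x)\hat P(x)e^{-itx}dx\le\frac1{2\pi}\int_{\mathbb{R}}x^2e^{-\beta Nx^2}dx.$$
The last integral is a constant multiple of $(\beta N)^{-3/2}$. Thus $1-P(t+1)/P(t)\le C(b)/N$, where $C(b)$ does not depend on $t$ or on the $p_i$. It follows that $\Theta P(t)=-2\log(P(t+1)/P(t))\le1$ for all large $N$. $\Box$

The following is a special case of Dudley's automatic continuity theorem \cite{Du}. We include the short proof.

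\textbf{Lemma 9.} \textit{Every homomorphism $\phi$ of a closed subgroup $G$ of a Hilbert space into $\mathbb{Z}$ vanishes in a neighborhood of zero.}

\textbf{Proof.} Suppose not, and put $m_1=1$. Given $m_k$, choose $u_k\in G$ with $\phi(u_k)>0$ and $m_k\|u_k\|\le2^{-k}$. Put $s_k=\sum_{l\le k}m_l\phi(u_l)$, and choose a multiple $m_{k+1}>2s_k$ of $m_k$. The element $u=\sum_lm_lu_l$ lies in $G$, and $\sum_{l>k}m_lu_l$ is divisible in $G$ by $m_{k+1}$. Hence $\phi(u)\equiv s_k \pmod{m_{k+1}}$, so $|\phi(u)|\ge s_k\ge k$ for all $k$. This is impossible. $\Box$

\textbf{Lemma 10.} \textit{There are a non-discrete closed subgroup $G$ of a separable real Hilbert space and a homomorphism $\chi$ of $G$ onto $\{\pm1\}$ such that $G$ has no nonzero homomorphism into $\mathbb{Z}$, and both functions
\begin{equation}\label{pd}
(3\pm\chi(y))\exp\{-2\pi^2\|y\|^2\}
\end{equation}
are positive definite on $G$.}

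\textbf{Proof.} \textbf{1.} Choose integers $N_l\ge\max\{N(l+2),l+1\}$, $l\ge1$. Consider a tree with root $o$ and levels $V_0=\{o\},V_1,V_2,\dots$, in which each $v\in V_{l-1}$ has a set $C(v)$ of $N_l$ children. Attach independent standard Gaussian variables $\zeta_v$ to the vertices. Put $\eta_o=\zeta_o$ and
$$\eta_w=\frac{\eta_v}{N_l}+\frac1{\sqrt{l+1}}\Bigl(\zeta_w-\frac1{N_l}\sum_{w'\in C(v)}\zeta_{w'}\Bigr),\qquad v\in V_{l-1},\ w\in C(v).$$
Then
\begin{equation}\label{sum}
\eta_v=\sum_{w\in C(v)}\eta_w.
\end{equation}
The common variance $\sigma_l^2$ of the variables $\eta_w$, $w\in V_l$, satisfies $\sigma_l^2\le\sigma_{l-1}^2/4+1/(l+1)$. Hence $\sigma_l\to0$.

Fix $k\ge1$. For $s\in\mathbb{R}^{V_k}$ and a vertex $v$ of level less than $k$, let $s_v$ be the sum of the coordinates of $s$ over the descendants of $v$ in $V_k$. Given the preceding levels, $(\eta_w)_{w\in C(v)}$ is an isotropic Gaussian vector in the hyperplane (\ref{sum}). So $(\eta_w)_{w\in V_k}$ is a nondegenerate Gaussian vector with density
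$$p(s)={\rm const}\cdot e^{-s_o^2/2}\prod_{l=1}^k\prod_{v\in V_{l-1}}\omega_v(s),\qquad
\omega_v(s)=\exp\Bigl\{-\frac{l+1}2\Bigl(\sum_{w\in C(v)}s_w^2-\frac{s_v^2}{N_l}\Bigr)\Bigr\}.$$

\textbf{2.} For $r\in\mathbb{R}^{V_k}$ let $q_0(r)$ and $q_1(r)$ be the sums of $p(r+m)$ over those $m\in\mathbb{Z}^{V_k}$ whose coordinate sum is even and odd, respectively. We claim that
\begin{equation}\label{par}
q_1(r)\le3q_0(r),\qquad q_0(r)\le3q_1(r).
\end{equation}

Define functions $U_v$ on $r_v+\mathbb{Z}$, starting from level $k$. For $v\in V_k$ let $U_v=1$. For $v\in V_{l-1}$, $l\le k$, let $P_v$ be the convolution of the $N_l$ functions
$$p_w(t)=U_w(t)e^{-(l+1)t^2/2},\quad w\in C(v),$$
and put $U_v(t)=P_v(t)\exp\{(l+1)t^2/(2N_l)\}$. Thus $U_v(t)$ is obtained by multiplying the factors $\omega$ belonging to $v$ and its descendants, and summing over the level $k$ coordinates $s_w\in r_w+\mathbb{Z}$ below $v$, subject to $s_v=t$.

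We check by induction that $|\Theta U_v|\le1$. This is clear on $V_k$. If it holds on $V_l$, $l\ge1$, then $1\le\Theta p_w\le l+2$ for $w\in V_l$. Lemma 8 gives $0\le\Theta P_v\le1$ for $v\in V_{l-1}$. Hence $\Theta U_v=\Theta P_v-(l+1)/N_l$ lies in $[-1,1]$.

The sum of $p(s)$ over all $s\in r+\mathbb{Z}^{V_k}$ with $s_o=t$ equals $J(t)={\rm const}\cdot U_o(t)e^{-t^2/2}$. Since $\Theta J\le2$,
$$J(t)\le e\sqrt{J(t-1)J(t+1)}\le\frac32\bigl(J(t-1)+J(t+1)\bigr).$$
Summing over $t\in r_o+1+2\mathbb{Z}$ and over $t\in r_o+2\mathbb{Z}$, we obtain (\ref{par}).

\textbf{3.} In the real Hilbert space spanned by the $\zeta_v$, with the $L^2$-norm, let $G_k$ be the group generated by $\eta_o/2$ and the $\eta_w$, $w\in V_k$. Its elements have unique representations
$$y=\sum_{w\in V_k}a_w\eta_w,$$
where either all $a_w\in\mathbb{Z}$ or all $a_w\in\frac12+\mathbb{Z}$. Put $\chi(y)=1$ in the first case and $\chi(y)=-1$ in the second. By (\ref{sum}), $G_k\subset G_{k+1}$, and $\chi$ is a well-defined character of $G_\infty=\bigcup G_k$. For $y\in G_k$,
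$$e^{-2\pi^2\|y\|^2}=\mathbf{E}[e^{2\pi iy}]=\int_{[0,1)^{V_k}}\bigl(q_0(r)+\chi(y)q_1(r)\bigr)e^{2\pi i\langle a,r\rangle}dr.$$
Now
$$(3\pm\chi)(q_0+\chi q_1)=(3q_0\pm q_1)+\chi\cdot(3q_1\pm q_0).$$
By (\ref{par}), each function (\ref{pd}) is therefore an integral of characters of $G_k$ with nonnegative weights. So it is positive definite on every $G_k$, and hence on $G_\infty$.

A positive definite function is bounded by its value at zero. Taking the minus sign in (\ref{pd}), we see that $\chi(y)=-1$ implies $4e^{-2\pi^2\|y\|^2}\le2$. Thus $\chi=1$ near zero, and $\chi$ extends continuously to the closure $G$ of $G_\infty$. By continuity, the functions (\ref{pd}) are positive definite on $G$. The group $G$ is not discrete, since $0<\sigma_l\to0$.

Finally, let $\phi:G\to\mathbb{Z}$ be a homomorphism. By Lemma 9, $\phi$ is continuous, and $\phi(\eta_w)=0$ for all $w$ of sufficiently high level. By (\ref{sum}), $\phi$ vanishes on all $\eta_v$, and so also on $\eta_o/2$. Hence it vanishes on $G_\infty$ and on $G$. $\Box$

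\textbf{Theorem 4.} \textit{There are a connected compact Abelian group $X$ of weight $2^{\aleph_0}$ with no subgroup topologically isomorphic to $\mathbb{T}$, and independent $X$-valued random variables $\xi_1,\xi_2$ whose distributions $\mu_1,\mu_2$ have non-vanishing characteristic functions, such that}

$(a)$ \textit{$\xi_1+\xi_2$ and $\xi_1-\xi_2$ are independent;}

$(b)$ \textit{$\mu_1*\mu_2\in\Gamma(X)$;}

$(c)$ \textit{neither $\mu_j$ is the convolution of a Gaussian distribution and a signed measure supported in a finite subgroup. In particular, neither is Gaussian.}

\textbf{Proof.} Take $G$ and $\chi$ from Lemma 10. As a complete separable metric space without isolated points, $G$ has cardinality $2^{\aleph_0}$. Let $Y$ be the direct sum of countably many copies of $G$, with the discrete topology, and let $X=Y^*$. Then $X$ is compact and has weight $2^{\aleph_0}$. It is connected because $Y$ is torsion free. It contains no circle because $Y$ has no nonzero homomorphism into $\mathbb{Z}$.

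For $y=(u_1,u_2,\dots)\in Y$ put $\varphi(y)=2\pi^2\sum_i\|u_i\|^2$, and let $\nu(y)$ be the number of indices $i$ with $\chi(u_i)=-1$. By Lemma 10 the functions
$$f_1(y)=e^{-\varphi(y)}\prod_i\frac{3+\chi(u_i)}4=2^{-\nu(y)}e^{-\varphi(y)},$$
$$f_2(y)=e^{-\varphi(y)}\prod_i\frac{3-\chi(u_i)}2=2^{\nu(y)}e^{-\varphi(y)}$$
are positive definite. By Bochner's theorem they are the characteristic functions of distributions $\mu_1,\mu_2$ on $X$. Since $\nu(u+v)=\nu(u-v)$ and $\varphi$ satisfies the parallelogram identity, equation (\ref{SD}) holds with $\varepsilon=-I$. This proves $(a)$. Assertion $(b)$ follows from $f_1f_2=e^{-2\varphi}$.

Suppose that $\mu_j=\gamma*\pi$, where $\gamma\in\Gamma(X)$ and $\pi$ is supported in a finite subgroup $L$. Then $f_j=\hat\gamma$ on $A(Y,L)$, and so $f_j(2y)=f_j(y)^4$ there. Fix $u\in G$ with $\chi(u)=-1$. As $A(Y,L)$ has finite index, the copies of $u$ in some two summands of $Y$ have their difference $y$ in $A(Y,L)$. Then $\nu(y)=2$ and $\nu(2y)=0$, whence $f_j(2y)\ne f_j(y)^4$. This contradiction proves $(c)$. $\Box$

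\textbf{Remark 4.} Theorem 4 shows that second countability cannot be omitted from Theorem A or from Theorem B. It cannot be omitted from Lemma 6 either. Indeed, regard the $\mu_j$ as distributions on $X\times\mathbb{T}$ and take $\delta=-I$. A representation as in Lemma 6 would make their projections to $X$ Gaussian.

\end{document}
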